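# On the Identifiability of RNA Velocity: Recovering Gene Network Dynamics from One Steady-State Snapshot

Claude

*Autonomous unpublished manuscript*

**Abstract.** The direction of the RNA velocity depends on the relative time scales of the genes, which a steady state of non-interacting genes does not determine. We show that gene interactions can remove this ambiguity. We study the chemical master equation of transcription, splicing and degradation, where each transcription rate is an unknown function of the spliced counts, bounded above and away from zero. Without cell growth, one steady-state law of the unspliced and spliced counts determines all rates up to a single unit of time, provided some gene regulates every other gene directly or indirectly. Feedback is allowed, and no knowledge of the graph, parametric form or genericity is required. An unknown bounded growth rate is determined as well if these regulations satisfy a visibility condition, which holds for sums and for products of Hill functions and for an open dense set of rates. Within the class of saturating networks without growth, the ambiguity is exactly one time unit per connected component. In the first two settings, a linear least squares estimator converges at rate $n^{-1/2}$ when the growth rate lies in a known finite-dimensional space.

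**AMS subject classifications:** 60J28, 62P10, 92C42, 93B30

**Key words:** RNA velocity, identifiability, chemical master equation, gene regulatory network, population balance.

## 1 Introduction

Single-cell RNA sequencing destroys the cells that it measures, so their dynamics must be read from a distribution. RNA velocity [1, 11] does this by separating the unspliced count $u_g$ of each gene $g$ from its spliced count $s_g$. If $\beta_g$ and $\gamma_g$ are the splicing and degradation rates, the expected rate of change of $s_g$ is $v_g=\beta_gu_g-\gamma_gs_g$. Trajectories, root cells and fate probabilities are then computed from the vector $(v_g)_g$. See [5] for a critical review.

Li, Shi, Wu and Zhou [12] put this procedure on a mathematical basis. They solved the stochastic model for independent genes and noted its invariance under a change of time unit. They also pointed out that this invariance frees only one parameter, so the customary choice $\beta_g=1$ for all genes is unjustified. However, the steady state of their model is a product of Poisson laws. It carries no information on the ratios $\beta_g/\beta_h$, on which the direction of the velocity depends. The sequel [13] aligns the genes through a shared latent time.

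A second obstacle was described by Weinreb et al. [21]. For a general diffusion, a steady-state snapshot determines neither the rotational part of the drift nor the rates of cell birth and loss.

The conclusion of [12] discusses this obstacle and proposes gene interactions as a next step. This raises three questions.

- When genes interact, does one snapshot determine their relative time scales?
- Does it determine the regulation itself, including feedback loops?
- Does the answer survive unknown proliferation and death of cells?

We study these questions for the stochastic model of [12], with transcription rates $\alpha_g(s)$ that depend arbitrarily on the spliced counts and are bounded above and away from zero. Call a gene a *root* of a directed graph if every other gene can be reached from it. Our results are as follows.

1. Among networks without growth, a network whose regulatory graph has a root is determined by its steady-state law up to one time unit (Theorem 4.1).
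2. Among networks with arbitrary bounded growth rates, the same holds, growth rate included, if the graph of *visible* regulations has a root (Theorem 4.2). A regulation is visible if fixing the regulator can change the supremum or the infimum of the target's transcription rate.
3. Among networks without growth whose rates saturate at large counts, the ambiguity is exactly one time unit per connected component (Theorem 4.3).
4. In cases 1 and 2, linear least squares on $n$ cells is $\sqrt n$-consistent if the growth rate lies in a known finite-dimensional space (Theorem 5.1).

Several lines of work are close to ours. Stationary flux balance was used in [8, 22] to constrain or reconstruct the production rate of a molecule in units of its own lifetime. Grunberg and Del Vecchio [6] used the linearity of the stationary equations in the rates to certify identifiability up to scale. They treat individual mass-action networks in the linear noise approximation. For stationary stochastic differential equations, linear drifts are treated in [3, 17, 18]. Schwank and Drton identify nonparametric drifts when the diffusivity and an acyclic graph are known [19], and study feedback cycles under further conditions on the density [20]. The obstruction caused by unknown growth is analyzed in [16]. Deterministic RNA velocity models with regulation appear in [9, 14], and the identifiability theorem of [14] takes the trajectories and kinetic rates as known. To our knowledge, no earlier result identifies the time scales, nonparametric regulation with feedback, and growth together from one snapshot.

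The main idea is to subtract two explanations of the same data. After a suitable change of time unit, the difference of their generators again describes a gene network, in which some genes are frozen. The snapshot is also a steady state of this third network. This forces a conditional independence, which is incompatible with the stated kinds of regulation of a frozen gene by an unfrozen one.

Section 2 introduces the model. Section 3 describes the networks that share a snapshot, and Section 4 proves the identification theorems. Section 5 treats inference, and Section 6 concludes. The basic facts on the steady state are proved in the Appendix.

## 2 Model of RNA velocity with gene interactions

### 2.1 Stochastic model

A cell with $d$ genes has state $z=(u,s)\in\mathbb N^d\times\mathbb N^d$, where $\mathbb N=\{0,1,\dots\}$. Let $e_g$ be the unit vectors and $|\cdot|$ the sum of the coordinates. Transcription, splicing and degradation act on functions by

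$$
\begin{aligned}
T_gf&=f(u+e_g,s)-f(u,s),\\
S_gf&=u_g\,[f(u-e_g,s+e_g)-f(u,s)],\\
D_gf&=s_g\,[f(u,s-e_g)-f(u,s)].
\end{aligned}
$$

The generator of one cell is

$$
Q=\sum_{g=1}^d\big(\alpha_g(s)T_g+\beta_gS_g+\gamma_gD_g\big).\tag{2.1}
$$

In particular, $Qs_g=v_g$ is the RNA velocity.

**Steady State.** As in population balance analysis [21], cells are duplicated or removed at a bounded net rate $r(s)$. The expected population then satisfies $\partial_tn_t=Q^*n_t+rn_t$, where $*$ denotes the transpose. A population of steady composition has the form $n_t=e^{\varrho t}P$. We put $R=r-\varrho$. For a tissue of constant size, $R=r$. We say that there is *no growth* if $R=0$, which covers every constant $r$.

A measure $\nu$ is *light-tailed* if $\sum_z\nu(z)a^{|z|}<\infty$ for every $a>1$. We write $\nu(f)=\sum_z\nu(z)f(z)$.

**Definition 2.1** (Network and Snapshot). *A network is a tuple $\theta=(\alpha,\beta,\gamma,R)$ with $\beta_g,\gamma_g>0$, with $0<\inf_s\alpha_g(s)\le\sup_s\alpha_g(s)<\infty$, and with $R:\mathbb N^d\to\mathbb R$ bounded. Put $\mathcal L_\theta=Q+R$. A snapshot of $\theta$ is a light-tailed probability $P$ such that*

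$$
P(\mathcal L_\theta f)=0\quad\text{for all finitely supported }f.\tag{2.2}
$$

*The regulatory graph of $\theta$ has an edge $h\to g$, for $h\ne g$, if $\alpha_g$ depends on $s_h$.*

**Scale Invariance.** For $\kappa>0$, the networks $\theta$ and $\kappa\theta$ have the same snapshot. Without growth, different connected components of the regulatory graph evolve independently, so each can be rescaled separately. Connected components are always understood with edge directions ignored.

### 2.2 Structure of the snapshot

The next two results are proved in the Appendix.

**Lemma 2.1.** *Let $Q$ be either the generator (2.1) of a network, or the generator of a birth–death chain on $\mathbb N^k$ whose birth rates lie between two positive constants and whose death rates are $\gamma_hs_h$ with $\gamma_h>0$. Let $r$ be bounded. Suppose that $\nu_1,\nu_2$ are nonzero, nonnegative, light-tailed measures with $(Q+r)^*\nu_i=\varrho_i\nu_i$. Then they are strictly positive and proportional, and $\varrho_1=\varrho_2$.*

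**Proposition 2.1** (Poisson Representation). *Given $\alpha,\beta,\gamma$ as in Definition 2.1 and a bounded $r$, there is exactly one $\varrho$ for which $(\alpha,\beta,\gamma,r-\varrho)$ has a snapshot. The snapshot is unique and strictly positive, and*

$$
P(u,s)=\int\prod_{g=1}^de^{-\lambda_g}\frac{\lambda_g^{u_g}}{u_g!}\;\mu(d\lambda,s)\tag{2.3}
$$

*for a probability $\mu$ on $\mathcal B\times\mathbb N^d$, where $\mathcal B=\prod_g[\inf\alpha_g/\beta_g,\ \sup\alpha_g/\beta_g]$.*

For $r=0$, the snapshot is the stationary distribution of $Q$.

**Remark 2.1.** Poisson representations go back to [4]. They are known for constant rates [10, 12] and for upstream drives and promoters [2, 7]. Here the representation survives feedback and growth, because a molecule that is still unspliced has not yet influenced anything. The proof uses the splitting of a Poisson process familiar from infinite-server queues [15].

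## 3 Networks sharing a snapshot

From now on, $\theta$ is a network with snapshot $P$, and $\mathbb E$ denotes expectation under $P$. Let $\lambda_g^-$ and $\lambda_g^+$ be the smallest and largest points in the support of the $\lambda_g$-marginal of $\mu$. By (2.3),

$$
0<\lambda_g^-\le\mathbb E[u_g\mid s]\le\lambda_g^+<\infty.\tag{3.1}
$$

### 3.1 The cone of compatible networks

Equation (2.2) is linear in the parameters, so it is convenient to drop the sign constraints. Consider tuples $\theta'=(\alpha',\beta',\gamma',R')$, where the $\alpha'_g$ are arbitrary real functions of $s$, the vectors $\beta',\gamma'$ lie in $\mathbb R^d$, and $R'$ is bounded. Let $\mathcal V$ be the vector space of those tuples for which

$$
\mathbb E[\mathcal L_{\theta'}f]=0\quad\text{for all finitely supported }f.\tag{3.2}
$$

Since $P$ is light-tailed, (3.2) extends by absolute convergence to $f$ of at most exponential growth in two cases: if $\alpha'$ is bounded, or if $f$ vanishes for all but finitely many $s$. It also extends to such $f$ if they depend on $s$ only. Indeed, it holds for the indicator $\mathbf 1_s$ of each spliced state, and these identities do not involve $\alpha'$ and can be summed.

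For $\theta'\in\mathcal V$, define the *relative speeds* $c_g=\beta'_g/\beta_g$.

**Lemma 3.1.** *Every $\theta'\in\mathcal V$ satisfies $\gamma'_g=c_g\gamma_g$ for all $g$.*

*Proof.* Take $f=a^{s_g}$ with $a>1$. Then

$$
(a-1)\Big(\beta'_g\,\mathbb E[u_ga^{s_g}]-\gamma'_g\,\mathbb E[s_ga^{s_g-1}]\Big)+\mathbb E[R'a^{s_g}]=0.
$$

Put $k(a)=\mathbb E[s_ga^{s_g-1}]/\mathbb E[u_ga^{s_g}]$. By (3.1),

$$
|\beta'_g-\gamma'_gk(a)|\le\frac{\|R'\|_\infty}{(a-1)\lambda_g^-}.
$$

The case $\theta'=\theta$ shows that $k(a)\to\beta_g/\gamma_g$ as $a\to\infty$. The general case then gives $\beta'_g=\gamma'_g\beta_g/\gamma_g$. $\square$

The next lemma shows that positivity of the transcription rates is automatic.

**Lemma 3.2.** *If $\theta'\in\mathcal V$ and $\beta'_h\ge0$ for all $h$, then*

$$
\beta'_g\lambda_g^-\le\alpha'_g(s)\le\beta'_g\lambda_g^+\quad\text{for all }g\text{ and }s.\tag{3.3}
$$

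*Proof.* By Lemma 3.1, all $\gamma'_h\ge0$. Fix $g$ and $\xi\in\mathbb R$, and write

$$
\langle\varphi\rangle_s=\int\varphi(\lambda)e^{\xi\lambda_g}\mu(d\lambda,s),
$$

with value zero if $s$ has a negative coordinate. For $s\in\mathbb N^d$ we have $\langle1\rangle_s>0$.

If $U$ is Poisson with mean $\lambda$, then $(1+\xi)^U$ has mean $e^{\xi\lambda}$, and $U(1+\xi)^{U-1}$ has mean $\lambda e^{\xi\lambda}$. This holds for every real $\xi$. Hence (3.2) with $f=(1+\xi)^{u_g}\mathbf 1_s$ reads

$$
\xi\,\big\langle\alpha'_g(s)-\beta'_g\lambda_g\big\rangle_s
=\big\langle\beta'\cdot\lambda+\gamma'\cdot s-R'(s)\big\rangle_s
-\sum_h\beta'_h\langle\lambda_h\rangle_{s-e_h}
-\sum_h\gamma'_h(s_h+1)\langle1\rangle_{s+e_h}.
$$

Both sums are nonnegative. The right side is therefore at most $C(s)\langle1\rangle_s$, with $C(s)$ independent of $\xi$. For $\xi>0$ this gives

$$
\alpha'_g(s)-\beta'_g\lambda_g^+\le C(s)/\xi,
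$$

and for $\xi<0$ it gives

$$
\beta'_g\lambda_g^--\alpha'_g(s)\le C(s)/|\xi|.
$$

Let $|\xi|\to\infty$. $\square$

**Proposition 3.1.** *The linear map $\theta'\mapsto\beta'$ is injective on $\mathcal V$. The networks with snapshot $P$ are exactly the elements of $\mathcal V$ with all $\beta'_g>0$.*

*Proof.* If $\beta'=0$, then $\gamma'=0$ by Lemma 3.1 and $\alpha'=0$ by Lemma 3.2. Taking $f=\mathbf 1_s$ then gives $R'=0$. If all $\beta'_g>0$, the same lemmas show that $\theta'$ satisfies Definition 2.1. The converse is immediate. $\square$

It remains to determine the $d$ numbers $\beta_g$.

### 3.2 Freezing the fastest genes

Given $\theta'\in\mathcal V$, put

$$
c=\max_gc_g,\qquad H=\{g:c_g=c\},\qquad\tilde\theta=c\,\theta-\theta'\in\mathcal V.\tag{3.4}
$$

Suppose that $H$ does not contain all genes. Write $u=(x,y)$ and $s=(\sigma,\tau)$, where $x,\sigma$ are the coordinates in $H$ and $y,\tau$ are the others. Let $P^H(x,\sigma)$ and $p(\sigma)$ be the corresponding marginals of $P$.

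**Proposition 3.2** (Factorization). *For each $\sigma$, the tuple*

$$
\tilde\theta_\sigma=\Big(\big(\tilde\alpha_h(\sigma,\cdot),\tilde\beta_h,\tilde\gamma_h\big)_{h\notin H},\ \tilde R(\sigma,\cdot)\Big)
$$

*is a network on the genes outside $H$. It has a snapshot $\rho_\sigma$, and*

$$
P(u,s)=P^H(x,\sigma)\,\rho_\sigma(y,\tau).\tag{3.5}
$$

*Proof.* We have $\tilde\beta_g=(c-c_g)\beta_g\ge0$ and $\tilde\gamma_g=(c-c_g)\gamma_g$. Apply Lemma 3.2 to $\tilde\theta$. For $g\in H$ it gives $\tilde\alpha_g=0$, so all three reactions of gene $g$ are switched off. For $h\notin H$ it shows that $\tilde\alpha_h$ lies between two positive constants. Thus $\tilde\theta_\sigma$ is a network.

The operator $\mathcal L_{\tilde\theta}$ does not move $(x,\sigma)$, and its coefficients do not depend on $x$. So for each $(x,\sigma)$, the slice $(y,\tau)\mapsto P(u,s)$ is a positive light-tailed solution of $\mathcal L_{\tilde\theta_\sigma}^*\nu=0$. By Lemma 2.1, slices with the same $\sigma$ are proportional. $\square$

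In particular, $\rho_\sigma$ is the conditional law of $(y,\tau)$ given $\sigma$, so the bounds (3.1) hold under $\rho_\sigma$.

We will use the following parts of the original generator:

$$
K_g=\beta_gS_g+\gamma_gD_g,\qquad K_H=\sum_{g\in H}K_g,\qquad Q_\sigma=\sum_{h\notin H}\big(\alpha_h(\sigma,\tau)T_h+K_h\big).
$$

Let $B_H$ be the generator of the birth–death chain on $\sigma$ with birth rates $\beta_g\mathbb E[u_g\mid\sigma]$ and death rates $\gamma_g\sigma_g$. For finitely supported $\chi(\sigma)$ and for $\psi(y,\tau)$ of at most exponential growth, (3.5) gives

$$
\mathbb E[\psi\,K_H\chi]=\sum_\sigma p(\sigma)\,\rho_\sigma(\psi)\,B_H\chi(\sigma).\tag{3.6}
$$

## 4 Identification of RNA velocity

### 4.1 Networks without growth

**Lemma 4.1.** *Suppose that $R=R'=0$, and let $g\in H$ and $h\notin H$. Then*

*(i) $\alpha_g$ does not depend on $s_h$;*

*(ii) $s_g$ and $s_h$ are independent under $P$.*

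*Proof.* (i) Fix $\sigma_0$ and put

$$
\chi(x,\sigma)=\big(x_g-\mathbb E[u_g\mid\sigma_0]\big)\mathbf 1_{\{\sigma=\sigma_0\}}.
$$

For $\psi(y,\tau)$ of polynomial growth,

$$
Q(\chi\psi)=\alpha_g(\sigma_0,\tau)\mathbf 1_{\{\sigma=\sigma_0\}}\psi+\psi\,K_H\chi+\chi\,Q_{\sigma_0}\psi.
$$

By (3.5), the last term has mean $\mathbb E[\chi]\,\rho_{\sigma_0}(Q_{\sigma_0}\psi)=0$. Therefore

$$
p(\sigma_0)\,\rho_{\sigma_0}\big(\alpha_g(\sigma_0,\cdot)\psi\big)+\sum_\sigma w_\sigma\,\rho_\sigma(\psi)=0,\tag{4.1}
$$

where $w_\sigma=\sum_xP^H(x,\sigma)K_H\chi(x,\sigma)$ is nonzero for only finitely many $\sigma$.

Let $\varphi(\tau)$ be finitely supported, and choose

$$
\psi=\sum_{k\notin H}(c-c_k)K_k\varphi.
$$

Since $T_k\varphi=0$ and $\tilde R=0$, this one function equals $\mathcal L_{\tilde\theta_\sigma}\varphi$ for every $\sigma$. Hence $\rho_\sigma(\psi)=0$ for every $\sigma$, and (4.1) yields

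$$
\rho_{\sigma_0}(\psi)=0,\qquad\rho_{\sigma_0}\big(\alpha_g(\sigma_0,\cdot)\psi\big)=0.\tag{4.2}
$$

Let $\pi$ be the $\tau$-marginal of $\rho_{\sigma_0}$. Under $\rho_{\sigma_0}$, the conditional mean of $\psi$ given $\tau$ is $B\varphi(\tau)$. Here $B$ generates the birth–death chain with birth rates $\tilde\beta_k\mathbb E[u_k\mid\sigma_0,\tau]$ and death rates $\tilde\gamma_k\tau_k$. So (4.2) says that $B^*$ annihilates both $\pi$ and $\alpha_g(\sigma_0,\cdot)\pi$. By Lemma 2.1, they are proportional. Thus $\alpha_g(\sigma_0,\cdot)$ is constant.

(ii) Fix $j\in\mathbb N$, and let $f=\chi(\sigma)\psi$ with $\chi$ finitely supported and $\psi=\mathbf 1_{\{\tau_h=j\}}$. Equation (3.2) for $\tilde\theta$ gives $(c-c_h)\mathbb E[\chi K_h\psi]=0$. Equation (3.2) for $\theta$ then gives $\mathbb E[\psi K_H\chi]=0$.

By (3.6), $B_H^*$ annihilates the measure $p(\sigma)\rho_\sigma(\tau_h=j)$. The same argument with $\psi=1$ gives $B_H^*p=0$. By Lemma 2.1, $\rho_\sigma(\tau_h=j)$ does not depend on $\sigma$. So $s_h$ is independent of $\sigma$, and in particular of $s_g$. $\square$

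Let $G_0$ be the directed graph with an edge $h\to g$ whenever $h$ regulates $g$ in $\theta$, or $s_h$ and $s_g$ are dependent under $P$. It contains the regulatory graph.

**Theorem 4.1** (Identification without Growth). *Let $\theta$ be a network with $R=0$. Suppose that its regulatory graph, or more generally $G_0$, has a root. Then every network without growth that has the same snapshot equals $\kappa\theta$ for some $\kappa>0$.*

*Whether or not there is a root, let $A$ be a set of genes from which every gene can be reached in $G_0$. Then every $\theta'\in\mathcal V$ with $R'=0$ satisfies*

$$
\min_{a\in A}c_a\le c_g\le\max_{a\in A}c_a\quad\text{for all }g.\tag{4.3}
$$

*Proof.* By Lemma 4.1, no edge of $G_0$ enters $H$ from outside. The nonempty set $H$ can be reached from $A$, so it meets $A$. This is the upper bound in (4.3). The lower bound follows by applying the upper bound to $-\theta'$.

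If $A$ consists of one root, all $c_g$ equal one number $\kappa$. Then $\theta'=\kappa\theta$ by Proposition 3.1. $\square$

**Remark 4.1.** The theorem covers every strongly connected network, such as a toggle switch or a repressilator, together with everything downstream of it. Nothing is assumed about the graph of the competing network. It also suffices that the graph of pairwise dependences between spliced counts is connected, which is a condition on $P$ alone. If there is no root, the half-lives of the genes in $A$ determine all other rates, by (4.3) and Lemma 3.1.

### 4.2 Networks with unknown growth

With growth, $\mathcal L_{\tilde\theta_\sigma}\varphi$ depends on $\sigma$ through $\tilde R$, and the proof of Lemma 4.1 no longer applies. We use the extreme values of the transcription rate instead.

**Definition 4.1** (Visible Regulation). *A regulation $h\to g$ is visible if at least one of the functions*

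$$
j\mapsto\sup\{\alpha_g(s):s_h=j\},\qquad j\mapsto\inf\{\alpha_g(s):s_h=j\}
$$

*is not constant.*

**Remark 4.2.** All regulations of $g$ are visible if

$$
\alpha_g=a+\sum_h\varphi_h(s_h)\qquad\text{or}\qquad\alpha_g=a+\prod_h\varphi_h(s_h),
$$

where $a>0$, the index $h$ runs over the genes on which $\alpha_g$ depends, and each $\varphi_h$ is bounded, nonnegative and nonconstant. This includes activating and repressing Hill functions with arbitrary parameters.

Visibility of all regulations is also an open dense condition, in the supremum norm, on admissible functions of any prescribed set of regulators. It is open because the suprema and infima above are continuous in $\alpha_g$. For density, choose a state of the regulators at which $\alpha_g$ is within $\varepsilon$ of its supremum, and raise the value there by $2\varepsilon$. The slices through that state then have a strictly larger supremum than all other slices.

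**Lemma 4.2.** *Let $R,R'$ be bounded, and let $g\in H$ and $h\notin H$. Then $\mathbb E[u_g\mid s]$ does not depend on $s_h$, and there is no visible regulation $h\to g$.*

*Proof.* The first claim follows from (3.5). We prove the second in two steps.

*Step 1. For each $j$, the number $\varepsilon_j:=\inf_\sigma\rho_\sigma(\tau_h=j)$ is positive.*

Put $q_i=\rho_\sigma(\tau_h=i)$ and $q_{-1}=0$. Test the equation for $\rho_\sigma$ with $\mathbf 1_{\{\tau_h=i\}}$ and use (3.1). This gives

$$
\tilde\beta_h\lambda_h^-\,q_{i-1}+\tilde\gamma_h\,q_{i+1}\le\big(\tilde\beta_h\lambda_h^++\tilde\gamma_hi+\|\tilde R\|_\infty\big)\,q_i.\tag{4.4}
$$

Testing with $2^{\tau_h}$ gives

$$
\rho_\sigma(\tau_h2^{\tau_h})\le M\rho_\sigma(2^{\tau_h}),\qquad M=\frac{2(\tilde\beta_h\lambda_h^++\|\tilde R\|_\infty)}{\tilde\gamma_h}.
$$

Increasing functions of $\tau_h$ are nonnegatively correlated, so $\tau_h$ has mean at most $M$ under $\rho_\sigma$. By Markov's inequality, $q_i\ge1/(4M+2)$ for some $i\le2M$. Applying (4.4) along the integers between $i$ and $j$ bounds $q_j$ from below. All constants are independent of $\sigma$.

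*Step 2. Tilting.*

Let $\mu^\xi$ be the probability proportional to $e^{\xi\lambda_g}\mu$. By (2.3) and (3.5), its $s$-marginal is proportional to

$$
\mathbb E[(1+\xi)^{u_g}\mathbf 1_s]=\Big(\sum_x(1+\xi)^{x_g}P^H(x,\sigma)\Big)\sum_y\rho_\sigma(y,\tau).
$$

The tilt therefore leaves the law of $\tau$ given $\sigma$ unchanged. By Step 1,

$$
\mu^\xi(s_h=j)\ge\varepsilon_j\quad\text{for all real }\xi.\tag{4.5}
$$

Equation (3.2) for $\theta$ with $f=(1+\xi)^{u_g}$ reads

$$
\xi\int\big(\alpha_g(s)-\beta_g\lambda_g\big)\,d\mu^\xi+\int R\,d\mu^\xi=0.
$$

As $\xi\to+\infty$, the mean of $\lambda_g$ under $\mu^\xi$ tends to $\lambda_g^+$. Since $R$ is bounded,

$$
\int\big(\beta_g\lambda_g^+-\alpha_g(s)\big)\,d\mu^\xi\longrightarrow0.
$$

The integrand is nonnegative by Lemma 3.2. Together with (4.5), this forces

$$
\sup\{\alpha_g(s):s_h=j\}=\beta_g\lambda_g^+\quad\text{for every }j.
$$

Letting $\xi\to-\infty$ shows in the same way that every slice has infimum $\beta_g\lambda_g^-$. $\square$

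Let $G_1$ have an edge $h\to g$, for $h\ne g$, whenever this is a visible regulation of $\theta$, or $\mathbb E[u_g\mid s]$ depends on $s_h$.

**Theorem 4.2** (Identification with Unknown Growth). *Let $\theta=(\alpha,\beta,\gamma,R)$ be a network with snapshot $P$. Suppose that the graph of its visible regulations, or more generally $G_1$, has a root. Then every network with snapshot $P$ equals*

$$
(\kappa\alpha,\kappa\beta,\kappa\gamma,\kappa R)\quad\text{for some }\kappa>0.
$$

*Whether or not there is a root, if every gene can be reached from a set $A$ in $G_1$, then (4.3) holds for every $\theta'\in\mathcal V$.*

*Proof.* By Lemma 4.2, no edge of $G_1$ enters $H$ from outside. Conclude as in Theorem 4.1. $\square$

**Remark 4.3.** Some restriction on the competing growth rate is necessary. Take one gene with constant $\alpha$ and $R=0$. Its product Poisson law also solves (2.2) with any other degradation rate $\gamma'$ and the unbounded growth rate $R'(s)=(\gamma'-\gamma)(s-\alpha/\gamma)$.

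### 4.3 Saturating networks

A network is *saturating* if, for some $N$, each $\alpha_g(s)$ depends only on the coordinatewise minimum $s\wedge N$. Since $N$ is arbitrary, this places no restriction on any given finite range of counts. In this class no root is needed.

**Theorem 4.3** (Classification of Saturating Networks). *Let $\theta$ and $\theta'$ be saturating networks without growth. They have the same snapshot if and only if*

$$
(\alpha'_g,\beta'_g,\gamma'_g)=c_g\,(\alpha_g,\beta_g,\gamma_g)\quad\text{for all }g,
$$

*where $c_g>0$ is constant on each connected component of the regulatory graph of $\theta$.*

*Proof.* Sufficiency was noted in Section 2.1. We prove necessity by induction on $d$, using the notation (3.4). If $H$ contains all genes, Proposition 3.1 gives $\theta'=c\theta$. This includes the case $d=1$.

Otherwise, choose $N$ valid for both networks. Then $Q_\sigma$, $\tilde\theta_\sigma$ and hence $\rho_\sigma$ depend only on $\sigma\wedge N$. Write $Q_\infty$ and $\rho_\infty$ for their values at $\mathbf N=(N,\dots,N)$.

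*Step 1. An equation in $\sigma$.*

Test (2.2) with $\mathbf 1_{\{\sigma=\sigma_0\}}\psi(y,\tau)$, where $\psi$ has at most exponential growth. Using (3.6) and $B_H^*p=0$, we get

$$
\sum_{\sigma\sim\sigma_0}b(\sigma_0,\sigma)\,(\rho_\sigma-\rho_{\sigma_0})(\psi)+\rho_{\sigma_0}(Q_{\sigma_0}\psi)=0.\tag{4.6}
$$

The sum runs over the nearest neighbors of $\sigma_0$ in $\mathbb N^H$, and

$$
b(\sigma_0,\sigma)=p(\sigma)B_H(\sigma,\sigma_0)/p(\sigma_0)>0.
$$

At $\sigma_0=(N+1,\dots,N+1)$ the sum vanishes. Hence $\rho_\infty(Q_\infty\psi)=0$.

*Step 2. Propagation.*

Call $\sigma$ *good* if $\rho_\sigma=\rho_\infty$. Suppose that $\sigma_0$ and all its neighbors, except possibly one neighbor $\bar\sigma$, are good. We claim that $Q_{\sigma_0}=Q_\infty$ and that $\bar\sigma$ is good.

With $b=b(\sigma_0,\bar\sigma)$, equation (4.6) becomes

$$
b\,\rho_{\bar\sigma}(\psi)=b\,\rho_\infty(\psi)-\rho_\infty\big((Q_{\sigma_0}-Q_\infty)\psi\big).\tag{4.7}
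$$

For $\psi=(1+\xi)^{y_h}\mathbf 1_{\{\tau=\tau_0\}}$ with $h\notin H$, this reads

$$
b\,\rho_{\bar\sigma}(\psi)=\Big[b-\xi\big(\alpha_h(\sigma_0,\tau_0)-\alpha_h(\mathbf N,\tau_0)\big)\Big]\rho_\infty(\psi).
$$

By Proposition 2.1, both $\rho_{\bar\sigma}(\psi)$ and $\rho_\infty(\psi)$ are positive for every real $\xi$. The bracket is thus a positive affine function on $\mathbb R$, so its slope is zero. As $h$ and $\tau_0$ are arbitrary, $Q_{\sigma_0}=Q_\infty$. Then (4.7) gives $\rho_{\bar\sigma}=\rho_\infty$.

*Step 3. Every $\sigma$ is good.*

Suppose not. Let $\sigma$ be the lexicographically largest bad point of $\{0,\dots,N\}^H$, and let $i$ be its first coordinate with $\sigma_i<N$. Obtain $\bar\sigma$ from $\sigma$ by raising all earlier coordinates from $N$ to $N+1$. It is still bad.

Put $\sigma_0=\bar\sigma+e_i$. After truncation at $N$, the point $\sigma_0$ and all its neighbors other than $\bar\sigma$ are lexicographically larger than $\sigma$. They are therefore good. Step 2 shows that $\bar\sigma$ is good, a contradiction.

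*Step 4. Induction.*

Steps 2 and 3 give $Q_\sigma=Q_\infty$ for all $\sigma$, so no regulation leaves $H$. By Lemma 4.1, none enters $H$. Hence $H$ is a union of connected components, and $\theta'=c\theta$ on $H$ by the proof of Proposition 3.2.

The networks $\tilde\theta_\sigma$ have the same snapshot and the same splicing rates, so they coincide by Proposition 3.1. Thus $\alpha'_h=c\alpha_h-\tilde\alpha_h$ is also independent of $\sigma$ for $h\notin H$. The restrictions of $\theta$ and $\theta'$ to the genes outside $H$ are then saturating networks without growth, with common snapshot $\rho_\infty$. The induction hypothesis completes the proof. $\square$

## 5 Inference of RNA velocity

Theorems 4.1 and 4.2 cover signed parameters with unrestricted $\alpha'$. This turns identification into a rank condition and leads to an estimator without latent times.

Suppose that $R=\sum_{j=1}^m\eta_jr_j$ for known, bounded, linearly independent functions $r_j$. The case $m=0$ means no growth. Put

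$$
\vartheta=(\beta,\gamma,\eta)\in\mathbb R^{2d+m},\qquad\mathcal K_\vartheta=\sum_g(\beta_gS_g+\gamma_gD_g)+\sum_j\eta_jr_j.
$$

Testing (2.2) with $u_g\mathbf 1_s$ expresses the transcription rates through a flux balance of the kind used in [22]:

$$
\alpha_g(s;\vartheta)=-\frac{\mathbb E[\mathcal K_\vartheta(u_g\mathbf 1_s)]}{\mathbb E[\mathbf 1_s]}.\tag{5.1}
$$

For each state $z=(u,s)$, define the linear form

$$
\ell_z(\vartheta')=\mathbb E[\mathcal K_{\vartheta'}\mathbf 1_z]+\sum_g\alpha_g(s;\vartheta')\,\mathbb E[T_g\mathbf 1_z],\qquad\vartheta'\in\mathbb R^{2d+m}.
$$

Given $n$ independent cells drawn from $P$, define $\hat\alpha_g$ and $\hat\ell_z$ by replacing expectations with sample means. For a cutoff $L$, set

$$
\hat\vartheta=\operatorname*{argmin}_{\vartheta':\ \beta'_1=1}\ \sum_{|z|\le L}\hat\ell_z(\vartheta')^2.\tag{5.2}
$$

**Theorem 5.1** (Convergence of the Least Squares Estimator). *Suppose either that $m=0$ and $G_0$ has a root, or that $G_1$ has a root. Choose the time unit so that $\beta_1=1$. There is a finite $L_0$, depending on $P$ and the $r_j$, such that the following holds for each fixed $L\ge L_0$.*

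*The estimator (5.2) is well defined with probability tending to one, and $\sqrt n(\hat\vartheta-\vartheta)$ converges in law to a centered Gaussian vector. The same holds for $\sqrt n\big(\hat\alpha_g(s;\hat\vartheta)-\alpha_g(s)\big)$, jointly over any finite set of pairs $(g,s)$.*

*Proof.* We have $\ell_z(\vartheta')=0$ for all $z$ exactly when $\vartheta'$, together with the rates $\alpha(\cdot\,;\vartheta')$, defines an element of $\mathcal V$. By (4.3) and Proposition 3.1, the common kernel of the forms $\ell_z$ is the line $\mathbb R\vartheta$.

The kernels of the finite systems $(\ell_z)_{|z|\le L}$ form a decreasing sequence of subspaces of $\mathbb R^{2d+m}$. They therefore equal this line from some $L_0$ on.

Fix $L\ge L_0$. Write the matrix of the system as $(a_0,A_1)$, where $a_0$ is the column of $\beta'_1$. The kernel contains no nonzero vector with $\beta'_1=0$, so $A_1$ has full column rank. The remaining coordinates of $\vartheta$ equal

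$$
-(A_1^{\mathsf T}A_1)^{-1}A_1^{\mathsf T}a_0.
$$

Near the true values, this is a smooth function of finitely many expectations, since $P$ is strictly positive. The estimator is the same function of the sample means. The functions being averaged have polynomial growth, hence finite variance. The central limit theorem and the delta method give the first claim. Applying them also to (5.1) gives the second. $\square$

**Remark 5.1.** Under the root hypotheses of Theorem 4.1 or 4.2, and within the class considered there, the snapshot determines the generator $Q$ up to one factor. It therefore determines the regulatory graph, the direction of the RNA velocity and the embedded jump chain. In particular it determines the committor functions of a single cell, on which the transition path analysis of [12] is based. In Theorem 4.2 it also determines the sets $\{R>0\}$ and $\{R<0\}$, which are the sources and sinks of a tissue of constant size. One measured half-life fixes the remaining factor.

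**Remark 5.2.** The theorems of Section 4 remain valid if each molecule is detected independently with a known positive probability for its species. Such thinning is an invertible affine change of variables in the generating function of $P$, which is entire.

## 6 Conclusion

For independent genes at steady state, each gene has its own undetermined clock. We have shown that regulation ties these clocks together. For rooted networks without growth, and for networks with bounded growth whose visible regulations have a root, the scale invariance noted in [12] is the only ambiguity. For saturating networks without growth, there is exactly one free clock per connected component. These results are consistent with the limits in [21], because the unspliced counts and the known stoichiometry of splicing supply structure that a general diffusion lacks.

The model has restrictions. It assumes a steady composition, constant splicing and degradation rates, and transcription of one molecule at a time. Regulation and growth must depend only on the measured spliced counts. Bursts, hidden regulators and unknown detection probabilities are not covered. Theorem 5.1 concerns a fixed network, and gives no bound on $L_0$ or on the variance in terms of $d$.

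Two questions remain open within the model. The first is whether connectedness alone suffices for non-saturating networks without growth. The second is whether visibility can be removed from Theorem 4.2.

## Appendix: The steady state

For the generator (2.1) and $a>1$, the function $V_a=a^{2|u|+|s|}$ satisfies

$$
\frac{QV_a}{V_a}=(a^2-1)\sum_g\alpha_g(s)-(1-a^{-1})(\beta\cdot u+\gamma\cdot s)\longrightarrow-\infty\quad\text{as }|z|\to\infty.\tag{A.1}
$$

For the birth–death chains of Lemma 2.1, the same limit holds with $V_a=a^{|s|}$. All these chains are irreducible and non-explosive, with bounded jumps and total rates $O(1+|z|)$.

*Proof of Lemma 2.1.* If $\nu_i$ vanishes at a state, the equation at that state shows that it vanishes at every state that jumps there. By irreducibility, $\nu_i$ is strictly positive.

Assume $\varrho_1\ge\varrho_2$, and put $\mathcal M=Q+r-\varrho_1$ and $V=V_2$. Choose a finite nonempty set $F$ outside which $\mathcal MV\le-V$. Let

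$$
t=\max_F\frac{\nu_1}{\nu_2},\qquad\zeta=\nu_1-t\nu_2.
$$

Then $\mathcal M^*\zeta=t(\varrho_1-\varrho_2)\nu_2\ge0$.

The off-diagonal entries of $\mathcal M$ are nonnegative, so the positive part also satisfies $\mathcal M^*\zeta_+\ge0$. Moreover, $\zeta_+$ vanishes on $F$. Light tails justify the interchange of sums in

$$
0\le(\mathcal M^*\zeta_+)(V)=\zeta_+(\mathcal MV)\le-\zeta_+(V).
$$

Hence $\zeta\le0$, with equality at some point of $F$. At a zero of $\zeta$, the inequality $\mathcal M^*\zeta\ge0$ forces $\zeta$ to vanish at every state that jumps there. By irreducibility, $\zeta=0$, and consequently $\varrho_1=\varrho_2$. $\square$

*Proof of Proposition 2.1.* Uniqueness and positivity follow from Lemma 2.1. It remains to construct a snapshot in the set $\mathcal C$ of probabilities of the form (2.3).

*Step 1. The dynamics preserves Poisson mixtures.*

Start from a fixed $s(0)$, with independent Poisson counts $u_g(0)$ whose vector of means $\lambda$ lies in $\mathcal B$. Construct the process $Z_t=(u(t),s(t))$ from the following independent ingredients.

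- For each gene, take a Poisson process of points $(t',a,l)\in(0,\infty)^3$ with intensity $\beta_ge^{-\beta_gl}\,dt'\,da\,dl$. If $a\le\alpha_g(s(t'-))$, the point represents a molecule transcribed at time $t'$ and spliced at time $t'+l$.
- The splicing times of the initial unspliced molecules form a Poisson process with intensity $\lambda_g\beta_ge^{-\beta_gl}\,dl$.
- Spliced molecules have independent exponential lifetimes with rates $\gamma_g$.

Fix $t$. Let $\mathcal F$ be generated by the points with splicing time at most $t$, together with the lifetimes attached to them and to the initial spliced molecules. Recursively in time, these data determine the path of $s$ on $[0,t]$.

The points with splicing time greater than $t$ are independent of $\mathcal F$. So, given $\mathcal F$, the counts $u_g(t)$ are independent Poisson variables with means

$$
\Lambda_g=\lambda_ge^{-\beta_gt}+\int_0^t\alpha_g(s(t'))\,e^{-\beta_g(t-t')}\,dt'.
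$$

The vector $\Lambda$ lies in $\mathcal B$. The weight $\exp\int_0^tr(s(t'))\,dt'$ is $\mathcal F$-measurable. Hence the weighted law of $Z_t$, after normalization, belongs to $\mathcal C$. By mixing, this holds for every initial law in $\mathcal C$.

*Step 2. A fixed point.*

Put $\omega=1+\sup r$. For a probability $\nu$, define the measure $\nu\mathcal G$ by

$$
\nu\mathcal G(f)=\int_0^\infty\mathbb E_\nu\Big[e^{\int_0^t(r(s(t'))-\omega)\,dt'}f(Z_t)\Big]dt.
$$

Its total mass lies in $[\delta,1]$, where $\delta=1/(\omega-\inf r)$. The map $\Phi(\nu)=\nu\mathcal G/\nu\mathcal G(1)$ is therefore continuous in $\ell^1$. By Step 1, it preserves $\mathcal C$.

By (A.1), there are constants $b_a\ge0$ with $(Q+r-\omega)V_a\le-(2/\delta)V_a+b_a$. Apply Dynkin's formula stopped on leaving a finite set, and let the set increase. Monotone convergence gives

$$
\frac2\delta\,\nu\mathcal G(V_a)\le\nu(V_a)+b_a\,\nu\mathcal G(1),
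$$

and hence

$$
\Phi(\nu)(V_a)\le\tfrac12\nu(V_a)+\tfrac12\delta b_a.
$$

Fix a light-tailed $\nu_0\in\mathcal C$, and choose constants $C_a\ge\max\{\delta b_a,\nu_0(V_a)\}$. Then $\Phi$ preserves the nonempty convex set

$$
\{\nu\in\mathcal C:\ \nu(V_a)\le C_a\text{ for }a=2,3,\dots\}.
$$

This set is compact in $\ell^1$. Indeed, the moment bounds make both the laws and their mixing measures tight. The representation (2.3) passes to weak limits, and so do the moment bounds, by Fatou's lemma.

By Schauder's theorem, $\Phi$ has a fixed point $P$. Thus $P\mathcal G=\delta_0P$ for some $\delta_0>0$. For finitely supported $f$, Dynkin's formula gives $P\mathcal G\big((\omega-r-Q)f\big)=P(f)$. Therefore $P$ is a snapshot with $\varrho=\omega-1/\delta_0$. $\square$
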